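\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\QI}{\mathcal{QI}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{Common Learning from Occasional Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{Cripps24} characterized what is commonly learned from finite i.i.d.\ private
signals that need not identify the state. We let the agents meet, on a fixed schedule, and
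truthfully report their own signal frequencies to their neighbors. Under a full-support
condition, an agent comes to distinguish two states if and only if they give different joint
distributions to the signals of some group of $r$ agents for which
$\sum_k n_k^{2-r}=\infty$. Here $n_k$ is the gap before the $k^{\rm th}$ meeting and the sum
is over the meetings at which she hears the whole group. For every schedule and every
sequence of networks, the commonly learned events are those generated by the join of the
resulting partitions.
\end{abstract}
\maketitle

\section{Introduction}

\cite{Cripps24} studied finitely many agents who observe i.i.d.\ private signals that are
too coarse to reveal the state. Each agent learns only the marginal distribution of her own
signals, and this defines her identification partition. When every pair of signals has full
support, the agents commonly learn the join of these partitions. Two states that differ only
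in how the signals are \emph{correlated} are never separated.

We ask whether this changes if the agents occasionally tell each other what they have found.
In Cripps's model an agent's whole hierarchy of beliefs about the state is determined by her
signal frequencies, so we let the agents report these frequencies. The reports are truthful,
they are made at predetermined dates, and each one is heard only by the reporter's neighbors.
No single agent's reports say anything about correlation. The reports of several agents do,
because their sampling errors move together.

Proposition \ref{main} says exactly what is commonly learned. It assumes that the signals
of the agents heard by any two listeners have jointly full support, and it places no
restriction on the dates or the networks. The answer is simplest for a fixed network. Let
$n_1,n_2,\dots$ be the gaps between meetings and let
\[
r^*:=\sup\Big\{r\in\{2,3,\dots\}:\ \sum_k n_k^{2-r}=\infty\Big\}.
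\]
Each agent then identifies the joint signal distribution of every group of at most $r^*$
agents in her neighborhood, and nothing that these distributions leave undetermined. The join
of the resulting partitions is commonly learned. Dependence between pairs is therefore
identified however rare the meetings become. Meetings at the dates $1,4,9,\dots$ also identify
dependence among triples, while meetings at $1,8,27,\dots$ do not. With informative binary
signals the same thresholds apply when the agents publicly announce nothing but their
posteriors (Corollary \ref{post}), as in the dialogues of \cite{GP82}. When there are no
reports the proposition reduces to Cripps's result.

The main difficulty is to pass from individual to common learning.
\cite{CEMS08} (henceforth CEMS), \cite{FII23} and \cite{Cripps24} all do this with a
contraction on the empirical measures of an i.i.d.\ sample. Our agents' observations are not
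identically distributed, they lie in sets of growing size, and different pairs of agents
share different parts of them exactly. There are also reasons to expect failure. CEMS give a
counterexample with infinitely many signals, and \cite{SS11} show that communication can
destroy common learning. \cite{RTZ26} find that overlapping observations on an infinite
network sustain a local form of common learning in some geometries but not in others. (Their
signals are conditionally independent and their agents all learn the state. Like them, we
work with the intersections of the agents' observations.)

We show that in our setting contagion through higher-order beliefs can multiply the
probability of a suitable exceptional event by only a constant. \cite{KM97} prove a linear
bound of this kind for $L$ agents in any information structure, but only for confidence
levels $q<1/L$. Ours holds for every $q<1$. It rests on an inequality that \cite{AG76}
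established for independent draws, which we extend to draws conditioned on reported
frequencies. The extension combines a variance bound for contingency tables with the
entropic independence method of \cite{AJKPV21}.

Section 2 gives the model, the definitions and a running example. Section 3 treats
individual learning, then higher-order beliefs, and then proves the characterization. The
lemmas are proved in the Appendix.

\section{The Model and Definitions}

The agents are $\ell\in[L]:=\{1,\dots,L\}$. A state $\theta$ is drawn from a finite set
$\Theta$ according to a common prior $p$ with full support. In each period $t=0,1,\dots$
agent $\ell$ privately sees a signal in a finite set $X_\ell$. Given $\theta$, the signal
profiles are independent across periods and have distribution $\pi^\theta$. For a group
$J\subset[L]$ we write $X_J:=\prod_{j\in J}X_j$, and $\pi^\theta_J$ is the marginal of
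$\pi^\theta$ on $X_J$. The induced measure on states and signal sequences is $\PP$. Its
conditional version is $\PP^\theta$, with expectation $E^\theta$. Null events are ignored
throughout.

Let $0=t_0<t_1<t_2<\cdots$ be integers. The $k^{\rm th}$ \emph{block} consists of the
$n_k:=t_k-t_{k-1}$ periods $t_{k-1},\dots,t_k-1$. Agent $j$'s \emph{tally}
$T_{jk}\in\mathbb{Z}_+^{X_j}$ records how often she saw each of her signals in this block. At
date $t_k$ there is a meeting, at which agent $\ell$ hears the tallies $T_{jk}$ of the agents
$j$ in her neighborhood $N_{\ell k}\subset[L]$. We always include $\ell$ in $N_{\ell k}$. The
dates and neighborhoods are deterministic and commonly known. Links need not be symmetric,
and agents do not pass on what they have heard. Agent $\ell$'s information at date $t$,
denoted $\cH_{\ell t}$, consists of her own signals before period $t$ and the tallies she has
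heard at dates $t_k\le t$.

Permuting the periods of a block changes no probability and no tally. So, given the state
and everyone's tallies, the order in which an agent saw her signals within each block is
uniformly distributed. This order therefore has no effect on her beliefs about the state and
the tallies.

\begin{definition}\label{idp}
Agent $\ell$ \emph{resolves} the nonempty group $J\subset[L]$ if
\[
\sum_{k:\,J\subset N_{\ell k}}n_k^{2-|J|}=\infty .
\]
Her \emph{identification partition} $\cQ_\ell$ puts $\theta$ and $\theta'$ in the same cell
when $\pi^\theta_J=\pi^{\theta'}_J$ for every group $J$ that she resolves.
\end{definition}

Agent $\ell$ always resolves $\{\ell\}$. If she hears from others at only finitely many
meetings, then she resolves nothing else and $\cQ_\ell$ is the partition defined by Cripps.

\begin{example}[Four Agents on a Circle]
Four agents, numbered modulo 4, have signals in $\{-1,1\}$. The state is
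$\theta=(\theta_2,\theta_3,\theta_4)\in\{0,\frac1{10}\}^3$ and
\[
\pi^\theta(x)=\frac1{16}\Big(1+\theta_2\sum_{\ell}x_\ell x_{\ell+1}
+\theta_3\sum_\ell x_{\ell-1}x_\ell x_{\ell+1}+\theta_4\,x_1x_2x_3x_4\Big).
\]
Each agent sees fair coin tosses in all eight states, so without reports her beliefs about
the state never move. The marginal of two adjacent agents determines $\theta_2$ and nothing
else. The marginal of three agents determines $(\theta_2,\theta_3)$ and nothing else. Suppose
that $N_{\ell k}=\{\ell-1,\ell,\ell+1\}$ at every meeting. Then $\cQ_\ell$ is generated by
$(\theta_2,\theta_3)$ if $\sum_k1/n_k=\infty$, and by $\theta_2$ otherwise.
\end{example}

The following assumption is maintained for the rest of the paper.

\begin{assumption}\label{supp}
For all $\theta$, $k$, $\ell$ and $\ell'$, the marginal of $\pi^\theta$ on the group
$N_{\ell k}\cup N_{\ell'k}$ has full support.
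\end{assumption}

This holds for all networks when every $\pi^\theta$ has full support. When
$N_{\ell k}=\{\ell\}$ it is Cripps's assumption of pairwise full support. Once there are
reports his assumption is no longer enough for our characterization. Suppose three agents
have signals in $\{-1,1\}$ that are uniform subject to $x_1x_2x_3=\theta\in\{-1,1\}$. Every
pair is uniform. Yet a tally reveals the product of the reporter's signals, so one public
meeting after a block of odd length reveals $\theta$.

\subsection{Common Identification and Common Learning}

We keep Cripps's terminology, in which the join of several partitions is their finest common
coarsening.

\begin{definition}[Common Identification]
The partition of \emph{commonly identified} sets is $\QI:=\bigvee_{\ell\in[L]}\cQ_\ell$.
\end{definition}

For an event $F$, define the belief operators of \cite{MS89}:
\[
B^q_{\ell t}(F):=\{\PP(F\mid\cH_{\ell t})\ge q\},\qquad
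B^q_t(F):=\bigcap_\ell B^q_{\ell t}(F),\qquad
C^q_t(F):=\bigcap_{n\ge1}[B^q_t]^n(F).
\]
A set $Q\subset\Theta$ is identified with the event that the state lies in $Q$.

\begin{definition}[Common Learning]
The set $Q\subset\Theta$ is \emph{commonly learned} if $\PP^\theta(C^q_t(Q))\to1$ as
$t\to\infty$, for every $q\in(0,1)$ and every $\theta\in Q$.
\end{definition}

An event $F$ is \emph{$q$-evident} at $t$ if $F\subset B^q_t(F)$. Because $B^q_t$ is
monotone, any $q$-evident subset of $Q$ is contained in $C^q_t(Q)$.

\section{Common Learning}

We first show that $\cQ_\ell$ describes what agent $\ell$ learns. We then bound contagion
through higher-order beliefs, and finally put the two together.

\subsection{Individual Learning}

The Hellinger distance between distributions $f$ and $f'$ on a finite set is the number
$h\ge0$ with $h^2=\sum(\sqrt f-\sqrt{f'})^2$. For a nonempty group of listeners
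$G\subset[L]$, let
\[
N_{Gk}:=\bigcap_{\ell\in G}N_{\ell k}
\]
be the agents whom they all hear at meeting $k$. Let $h_{Gk}(\theta,\theta')$ be the
Hellinger distance between the distributions of $(T_{jk})_{j\in N_{Gk}}$ in the states
$\theta$ and $\theta'$. We write $\theta\approx_G\theta'$ if
$\sum_kh_{Gk}(\theta,\theta')^2<\infty$, and we abbreviate the group $\{\ell\}$ to $\ell$.

\begin{lemma}\label{hell}
\begin{enumerate}
\item
Let $\pi\ne\pi'$ be full-support distributions on $X_N$, where $N\subset[L]$, and let $r$ be
the smallest size of a group $J\subset N$ with $\pi_J\neq\pi'_J$. Let $h_n$ be the Hellinger
distance between the distributions of the tallies of the agents in $N$ after $n$ draws from
$\pi$ and after $n$ draws from $\pi'$. There are constants $c,c'>0$ such that, for all
$n\ge1$,
\[
c\,\min\{1,n^{2-r}\}\le h_n^2\le c'\min\{1,n^{2-r}\}.
\]
\item
$\theta\approx_\ell\theta'$ if and only if $\theta$ and $\theta'$ lie in the same cell of
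$\cQ_\ell$.
\end{enumerate}
\end{lemma}

The exponent is the one an Edgeworth expansion would suggest. Normalized tallies are nearly
Gaussian, and their covariances depend on the pairwise marginals. Dependence among $r$ agents
first appears in a cumulant of size $n^{1-r/2}$. Inference about a table from its margins is
the ecological inference problem \citep{King97}. That one pair of tallies carries only
bounded information about dependence is known from the broken sample problem
\citep{BH05,JWX25}, and \cite{Duval14} studies a similar loss of higher moments when a
compound Poisson process is sampled at long intervals. The Appendix gives a direct proof of
the lemma.

\subsection{Higher-Order Beliefs}

It will be useful to set aside some early blocks. Fix $k_0\ge0$ and a date $t\ge t_{k_0}$.
The \emph{retained} blocks are the blocks $k>k_0$ that are complete at $t$, together with the
unfinished block that runs from the last meeting to period $t-1$, if it is nonempty. In the
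unfinished block the tallies count the signals seen so far, and we take
$N_{\ell k}=\{\ell\}$ because nothing has yet been reported. For a nonempty group $G$ define
\[
\cF_G:=\sigma\big(T_{jk}:\ k\text{ retained},\ j\in N_{Gk}\big).
\]
Larger groups share less information: $\cF_{G\cup G'}$ is generated by the tallies that
appear in both $\cF_G$ and $\cF_{G'}$. By Assumption \ref{supp}, each atom of $\cF_G$ has
positive probability in every state.

\setcounter{example}{0}
\begin{example}[Continued]
Agents 1 and 2 both know the tallies of agents 1 and 2. Two different values of these tallies
give agent 1 mutually singular beliefs about what agent 2 has observed. The Dobrushin
coefficient that Cripps uses is therefore equal to one. We cannot remove the problem by
conditioning on public information, because no tally is heard by all four agents. Instead,
when we pass from agent 2's beliefs to agent 1's, we condition on what these two share. When
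we pass from agent 3's beliefs to agent 2's, we condition on something else.
\end{example}

The next lemma takes the place of the contraction. Suppose an event observed by $G'$ is
unlikely, given what $G$ and $G'$ share. Then it is much less likely still that the
information of $G$ gives this event a substantial probability.

\begin{lemma}\label{expand}
There exist $\eta>0$ and constants $c(\delta)<\infty$, for $\delta\in(0,1)$, none of which
depends on $k_0$ or $t$, such that for all $\theta$, all nonempty groups $G,G'$ and all
$A\in\cF_{G'}$,
\[
\PP^\theta\Big(\PP^\theta(A\mid\cF_G)\ge\delta\ \Big|\ \cF_{G\cup G'}\Big)
\le c(\delta)\,\PP^\theta(A\mid\cF_{G\cup G'})^{1+\eta}.
\]
\end{lemma}

This holds for blocks of every length and for every value of the shared tallies, however
atypical. We use it to enlarge an exceptional event $Z$ until its complement is evident.
Each group size is given a threshold, with much lower thresholds for larger groups. Whenever
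a group's shared information gives the exceptional event a probability above the threshold,
that information is itself declared exceptional. On what remains, the right-hand side of
Lemma \ref{expand} is small, and so the process dies out. Let
$p_*:=\frac14\min_\theta p_\theta$, and call an event \emph{retained} if it is determined by
the state and the tallies of the retained blocks.

\begin{lemma}\label{contagion}
For each $\delta\in(0,1)$ there is $R<\infty$, independent of $k_0$ and $t$, with the
following property. Let $Z$ be a retained event such that, outside $Z$, the realized state
$\theta$ satisfies $\PP(\theta\mid\cF_G)\ge p_*$ for every nonempty group $G$. Then there is
a retained event $D\supset Z$ with $\PP(D)\le R\,\PP(Z)$ and
\[
\PP(D\mid\cF_\ell)\le\delta\quad\text{outside $D$, for every }\ell\in[L].
\]
\end{lemma}

\subsection{Common Learning}

\begin{proposition}\label{main}
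Under Assumption \ref{supp}, for any meeting dates $(t_k)$ and neighborhoods $(N_{\ell k})$,
a set $Q\subset\Theta$ is commonly learned if and only if it is a union of cells of
$\QI$.\footnote{Cripps states his result for single cells. Unions of commonly learned sets
are commonly learned, because $C^q_t$ is monotone.}
\end{proposition}

\begin{proof}
Let $Q$ be a union of cells of $\QI$, and fix $q\in(0,1)$ and $\varepsilon>0$. Set
$\delta:=(1-q)p_*/2$ and take $R$ from Lemma \ref{contagion}. The quantity
\[
\sigma(k_0):=\sum_{G}\ \sum_{(\theta,\theta'):\,\theta\approx_G\theta'}\ \sum_{k>k_0}
h_{Gk}(\theta,\theta')^2
\]
tends to zero as $k_0\to\infty$. As $R$ does not depend on $k_0$, we can fix $k_0$ so that
$12R\,\sigma(k_0)<\varepsilon p_*$. By Assumption \ref{supp} there is a finite bound
$\lambda\ge1$ on the likelihood ratio, between any two states, of any agent's observations
from the first $k_0$ blocks. Let $u:=(1-q)p_*/\lambda$, so that $u<1$.

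\emph{(1) The exceptional event.}
For $t\ge t_{k_0}$ let $\Lambda_G(\theta',\theta)$ be the likelihood ratio of
$\PP^{\theta'}$ to $\PP^\theta$ on $\cF_G$. Let $Z$ be the event that, at the realized state
$\theta$, one of the following fails for some $G$ and $\theta'$:
\begin{equation}\label{good}
\tfrac12\le\Lambda_G(\theta',\theta)\le2\ \text{ if }\theta'\approx_G\theta,
\qquad
\Lambda_G(\theta',\theta)\le u\ \text{ if }\theta'\not\approx_G\theta .
\end{equation}
Suppose $\theta'\approx_G\theta$. Then the unfinished block does not affect $\Lambda_G$. If
$|G|\ge2$, it contributes no tally to $\cF_G$. If $G=\{\ell\}$, it contributes only agent
$\ell$'s tally, and $\pi_\ell^\theta=\pi_\ell^{\theta'}$ by Lemma \ref{hell}. Squared
Hellinger distance is subadditive over independent blocks, so
\[
E^\theta\big(\sqrt{\Lambda_G}-1\big)^2\le\sum_{k>k_0}h_{Gk}^2 .
\]
When $\Lambda_G\notin[\frac12,2]$ we have $(\sqrt{\Lambda_G}-1)^2>\frac1{12}$. Now suppose
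$\theta'\not\approx_G\theta$. Then
\[
E^\theta\sqrt{\Lambda_G}\le\prod_{k>k_0,\ t_k\le t}\big(1-\tfrac12h_{Gk}^2\big)\to0
\qquad\text{as }t\to\infty .
\]
Markov's inequality, applied in each case, gives $\limsup_t\PP(Z)\le12\,\sigma(k_0)$.

\emph{(2) Its enlargement.}
Outside $Z$, Bayes' rule and (\ref{good}) give
\begin{equation}\label{floor}
\PP(\theta'\mid\cF_G)
=\frac{p_{\theta'}\Lambda_G(\theta',\theta)}
{\sum_{\theta''}p_{\theta''}\Lambda_G(\theta'',\theta)}\ge p_*
\qquad\text{for all }\theta'\approx_G\theta .
\end{equation}
This includes $\theta'=\theta$, so Lemma \ref{contagion} applies. Let $D$ be the event it
provides and put $F_t:=Q\setminus D$. For every $\theta\in Q$ and all large $t$,
\begin{equation}\label{likely}
\PP^\theta(F_t)\ge1-R\,\PP(Z)/p_\theta>1-\varepsilon .
\end{equation}

\emph{(3) $F_t$ is $q$-evident.}
Take a point of $F_t$, with state $\theta$, and an agent $\ell$. Let $Q_\ell$ be the cell of
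$\cQ_\ell$ that contains $\theta$. Then $Q_\ell\subset Q$, and by Lemma \ref{hell} this cell
consists of the states $\theta'\approx_\ell\theta$. For $\theta'\notin Q_\ell$, the
likelihood ratio of $\theta'$ to $\theta$ on all of $\cH_{\ell t}$ is at most $\lambda u$.
Hence
\[
\PP(\Theta\setminus Q_\ell\mid\cH_{\ell t})\le\lambda u/p_\theta\le(1-q)/2 .
\]
Beyond $\cF_\ell$, the agent knows only her observations from the first $k_0$ blocks and the
order of her own signals. Given the state and $\cF_\ell$, these are independent of the
retained tallies. So for $\theta'\in Q_\ell$, (\ref{floor}) implies
\[
\PP^{\theta'}(D\mid\cH_{\ell t})=\PP^{\theta'}(D\mid\cF_\ell)
\le\frac{\PP(D\mid\cF_\ell)}{\PP(\theta'\mid\cF_\ell)}\le\frac{\delta}{p_*}=\frac{1-q}2 .
\]
The last two displays give $\PP(F_t\mid\cH_{\ell t})\ge q$. Thus $F_t$ is a $q$-evident
subset of $Q$, and $F_t\subset C^q_t(Q)$. Since $\varepsilon$ in (\ref{likely}) was
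arbitrary, $Q$ is commonly learned.

\emph{(4) Necessity.}
If $Q$ is not a union of cells of $\QI$, then some cell of some $\cQ_\ell$ contains states
$\theta\in Q$ and $\theta'\notin Q$. In these two states, agent $\ell$'s observations from
block $k$ have equivalent distributions at Hellinger distance $h_{\ell k}$, and
$\sum_kh_{\ell k}^2<\infty$ by Lemma \ref{hell}. \cite{Kakutani48} showed that two product
measures with equivalent factors are equivalent when the squared Hellinger distances between
the factors are summable. Hence $\PP^\theta$ and $\PP^{\theta'}$ are equivalent on agent
$\ell$'s infinite history. If $Q$ were commonly learned we would have
$\PP^\theta(B^q_{\ell t}(Q))\to1$, and therefore $\PP^{\theta'}(B^q_{\ell t}(Q))\to1$. But
\[
p_{\theta'}\PP^{\theta'}(B^q_{\ell t}(Q))\le\PP\big(B^q_{\ell t}(Q)\setminus Q\big)\le1-q,
\]
which is a contradiction when $q>1-p_{\theta'}$.
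\end{proof}

For a fixed network, the schedule matters only through the number $r^*$ defined in the
Introduction. The next statement follows at once from Definition \ref{idp}.

\begin{corollary}\label{stair}
Let Assumption \ref{supp} hold with $N_{\ell k}=N_\ell$ for all $k$. Then $Q$ is commonly
learned if and only if, for every $\theta\in Q$, every $\theta'\notin Q$ and every agent
$\ell$, there is a group $J\subset N_\ell$ with $|J|\le r^*$ and
$\pi^\theta_J\ne\pi^{\theta'}_J$. If $n_k$ is of order $k^a$ with $a>0$, then
$r^*=2+\lfloor1/a\rfloor$.
\end{corollary}

\setcounter{example}{0}
\begin{example}[Continued]
On the circle, the value of $\theta_2$ is commonly learned under every schedule. The value of
$\theta_3$ is commonly learned if and only if $\sum_k1/n_k=\infty$, and the value of
$\theta_4$ is never commonly learned. When $t_k=k^2$ the evidence about $\theta_3$, measured
by the sum of squared Hellinger distances, grows only like $\log t$, and none of it is
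public. It still produces approximate common knowledge. If all the reports are made public,
then $\theta_4$ is commonly learned if and only if $\sum_k1/n_k^2=\infty$.
\end{example}

The agents need not report frequencies explicitly for these thresholds to apply.

\begin{corollary}\label{post}
Suppose that signals are binary, that every $\pi^\theta$ has full support, and that no
agent's marginal is the same in all states. Suppose that at each date $t_k$, instead of
reporting tallies, the agents simultaneously and publicly announce their posteriors on
$\Theta$. Then $Q$ is commonly learned if and only if, for every $\theta\in Q$ and
$\theta'\notin Q$, there is a group $J$ with $|J|\le r^*$ and
$\pi^\theta_J\neq\pi^{\theta'}_J$.
\end{corollary}

\begin{proof}
Suppose the tallies of the first $k-1$ blocks are public. They determine a public posterior
with full support. Agent $j$'s next announcement is this posterior updated by $T_{jk}$, so it
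is a function of the tallies. Take two states in which her marginals differ. The likelihood
ratio between them is strictly monotone in the number of times she saw her first signal, so
her announcement reveals $T_{jk}$. By induction the agents have exactly the information they
would have with $N_{\ell k}=[L]$, and Corollary \ref{stair} applies.
\end{proof}

\section{Conclusion}

Occasional reports of signal frequencies let agents commonly learn features of the state
that none of them could identify alone. Under a full-support condition, the network
determines whose signals can be compared and the gaps between meetings determine how many can
be compared at once. Higher-order uncertainty imposes no further limit. Our proofs use the
fact that all tallies cover the same blocks. We have not treated reports that cover
overlapping intervals, or meeting dates that depend on the signals.

\section*{Appendix}

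\subsection*{Proof of Lemma \ref{hell}}

\emph{Part (1), lower bound.}
Let $J$ be a group of size $r$ and $y\in X_J$ a profile with $d:=\pi_J(y)-\pi'_J(y)\ne0$. If
$r=1$, a uniform draw from that agent's tally has distribution $\pi_J$ or $\pi'_J$. So $h_n$
is at least the Hellinger distance between these two marginals.

If $r\ge2$, the one-agent marginals agree. Writing $x_j(s)$ for agent $j$'s signal in draw
$s$, define
\[
g:=\prod_{j\in J}g_j,\qquad
g_j:=\frac1{\sqrt n}\sum_{s=1}^n\big(\mathbf 1\{x_j(s)=y_j\}-\pi_j(y_j)\big).
\]
This is a function of the tallies. Expand $g$ as a sum over tuples of draws $(s_j)_{j\in J}$.
Unless all the $s_j$ coincide, the expectation of a term depends only on marginals of fewer
than $r$ agents, so it is the same under $\pi$ and $\pi'$. For each of the remaining $n$
terms the two expectations differ by $n^{-r/2}d$. By the Cauchy--Schwarz inequality,
\[
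n^{1-r/2}|d|=|E_\pi g-E_{\pi'}g|\le h_n\big(2E_\pi g^2+2E_{\pi'}g^2\big)^{1/2}.
\]
Under either distribution $Eg^2\le\prod_j(Eg_j^{2r})^{1/r}$ by H\"older's inequality, and
this is bounded in $n$ by Hoeffding's inequality. The lower bound follows.

\emph{Part (1), upper bound.}
As $h_n^2\le2$, we may assume $r\ge3$. Identify a signal profile with its vector of tallies,
so that the tallies of $n$ draws from $\pi$ have the convolution power $\pi^{*n}$ as their
distribution. Let $\Delta:=\pi'-\pi$ and, for $u\in[0,1]$, let $\pi_u:=\pi+u\Delta$ and
$f_u:=\pi_u^{*n}$. The derivative of $f_u$ in $u$ is $\dot f_u=n\Delta*\pi_u^{*(n-1)}$. Write
$\chi(a,f):=\sum a^2/f$, with $0/0=0$. Minkowski's inequality gives
\[
h_n\le\tfrac12\int_0^1\chi(\dot f_u,f_u)^{1/2}\,du .
\]
Let $\upsilon$ be uniform on $X_N$ and choose $\alpha\in(0,1)$ with
$\pi,\pi'\ge\alpha\upsilon$. Then $\pi_u=\alpha\upsilon+(1-\alpha)\rho_u$ for a distribution
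$\rho_u$. With $b(m):=\binom nm\alpha^m(1-\alpha)^{n-m}$, the binomial theorem gives
\[
f_u=\sum_{m=0}^nb(m)\,\upsilon^{*m}*\rho_u^{*(n-m)},\qquad
\dot f_u=\sum_{m=1}^nb(m)\,\frac m\alpha\,\Delta*\upsilon^{*(m-1)}*\rho_u^{*(n-m)} .
\]
The function $\chi$ is jointly convex and is unchanged by translating both arguments.
Therefore
\begin{equation}\label{chi}
\chi(\dot f_u,f_u)\le\alpha^{-2}\sum_{m=1}^nb(m)\,m^2\,
\chi\big(\Delta*\upsilon^{*(m-1)},\upsilon^{*m}\big).
\end{equation}
Under $\upsilon$ the agents' signals are independent. Given the tallies $T=(T_j)$ of $m$
draws, the first draw equals $x$ with probability $\prod_jT_j(x_j)/m$. Hence, with
$e_j:=T_j/m-1/|X_j|$,
\[
\frac{\Delta*\upsilon^{*(m-1)}(T)}{\upsilon^{*m}(T)}
=|X_N|\sum_x\Delta(x)\prod_{j\in N}\Big(\frac1{|X_j|}+e_j(x_j)\Big).
\]
Expand the product. The terms with fewer than $r$ factors $e_j$ vanish when summed over $x$,
because $\Delta$ has zero marginal on every group of fewer than $r$ agents. Under
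$\upsilon^{*m}$ the $e_j$ are independent and $Ee_j(x_j)^2\le1/m$, so each remaining term has
second moment $O(m^{-r})$. Thus (\ref{chi}) is at most a constant times
$\sum_{m\ge1}b(m)m^{2-r}$. This sum is $O(n^{2-r})$, because the values $m<\alpha n/2$ have
exponentially small probability.

\emph{Part (2).}
Let $\mathcal J$ be the set of groups $J$ with $\pi^\theta_J\neq\pi^{\theta'}_J$. There are
finitely many possible neighborhoods. So by Part (1), $h_{\ell k}^2$ lies between two
positive multiples, independent of $k$, of
\[
\sum_{J\in\mathcal J,\ J\subset N_{\ell k}}\min\{1,n_k^{2-|J|}\}.
\]
(Both are zero if the sum is empty.) The sum of these expressions over $k$ diverges if and
only if agent $\ell$ resolves some $J\in\mathcal J$. \qed

\subsection*{Three Inequalities}

The proof of Lemma \ref{expand} uses three inequalities. We write $H(\nu\Vert\mu)$ for
relative entropy.

Let $Y$ be a finite set and $M$ an integer matrix with columns indexed by $Y$, one of whose
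rows consists of ones. Take $n$ independent draws from a full-support distribution $w$ on
$Y$, and let $m\in\mathbb Z_+^Y$ count the outcomes. An \emph{$M$-sample} is the distribution
of these draws conditional on an event $\{Mm=\tau\}$ of positive probability. In an
$M$-sample, the probability of a feasible $m$ is proportional to $\prod_yw_y^{m_y}/m_y!$. In
our application $Y$ is a set of signal profiles and $Mm$ lists some agents' tallies. The
first proof uses the lattice moves of \cite{Graver75}; see \cite{DS98} for the use of such
moves with conditional distributions of this form.

\begin{lemma}\label{var}
There is a constant $c_M$, depending only on $M$, such that $\Var(m_y)\le c_M\,Em_y$ for
every $M$-sample and every $y\in Y$.
\end{lemma}

\begin{proof}
Write $g\sqsubseteq d$ if $g_zd_z\ge0$ and $|g_z|\le|d_z|$ for all $z\in Y$. Let $\cG$ be the
set of $\sqsubseteq$-minimal nonzero integer vectors in $\ker M$. It is finite by Dickson's
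lemma. By induction on $\sum_z|d_z|$, every integer vector $d\in\ker M$ is a sum of vectors
$g\in\cG$ with $g\sqsubseteq d$. If $\cG$ is empty then $m$ is constant. Otherwise let
$\Gamma:=\sum_{g\in\cG}\max_z|g_z|$.

Let $m,m'$ be independent copies, and put $v:=m+m'$ and $d:=m-m'$. Given $v$, the vector $d$
ranges over those $d\in\ker M$ with $|d_z|\le v_z$ and $d_z\equiv v_z \pmod 2$ for all $z$.
The weights $w$ cancel, and its probability is proportional to
\[
\phi(d):=\prod_z\binom{v_z}{(v_z+|d_z|)/2}.
\]
Each factor decreases in $|d_z|$. Raising $|d_y|$ from $e$ to $e+2\le v_y$ multiplies the
factor for $y$ by
\begin{equation}\label{ratio}
\frac{v_y-e}{v_y+e+2}\le\exp\big(-(e+1)/v_y\big).
\end{equation}
Suppose $|d_y|\ge2i\Gamma$ for an integer $i\ge1$. Then some $g\in\cG$ with $g_y\ne0$ appears
at least $2i$ times in the decomposition of $d$. The vector $d':=d-2ig$ is feasible, with
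$d'\sqsubseteq d$ and $|d'_y|\le|d_y|-2i$. Applying (\ref{ratio}) $i$ times gives
$\phi(d)\le\exp(-i^2/v_y)\phi(d')$. For fixed $i$, each $d'$ arises from at most $|\cG|$
vectors $d$. So if $v_y\ge1$,
\[
\Pr\big(|d_y|\ge2i\Gamma\mid v\big)\le|\cG|\exp(-i^2/v_y),
\]
and consequently
\[
E(d_y^2\mid v)\le4\Gamma^2|\cG|\sum_{i\ge0}(2i+1)\exp(-i^2/v_y)\le c_Mv_y
\]
for a suitable $c_M$. If $v_y=0$ then $d_y=0$. Taking expectations gives
$2\Var(m_y)=Ed_y^2\le2c_MEm_y$.
\end{proof}

The next lemma says that erasing draws at random destroys a fixed fraction of relative
entropy. Given Lemma \ref{var}, the argument is that of Theorems 4 and 5 of \cite{AJKPV21},
adapted to sequences.

\begin{lemma}\label{erase}
Let $\kappa\ge|Y|c_M$ be a positive integer. Let $\mu$ be an $M$-sample of size $n$ and let
$\nu\ll\mu$ be exchangeable. Erase each draw independently with probability
$\alpha\in(0,1)$, and let $\nu_I,\mu_I$ be the marginals on the set $I$ of draws that
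survive. Then
\[
E_I\,H(\nu_I\Vert\mu_I)\le(1-\alpha^\kappa)H(\nu\Vert\mu).
\]
\end{lemma}

\begin{proof}
For $z\in(0,\infty)^Y$ let $\Phi(z):=\log E_\mu\prod_yz_y^{m_y/\kappa}$. Its second
derivative in the direction $(a_yz_y)_{y\in Y}$ is
\[
\kappa^{-2}\Var\Big(\sum_ya_ym_y\Big)-\kappa^{-1}\sum_ya_y^2\,Em_y ,
\]
where the moments are those of the $M$-sample with weights proportional to
$w_yz_y^{1/\kappa}$. By Lemma \ref{var} the variance is at most $|Y|c_M\sum_ya_y^2Em_y$. So
$\Phi$ is concave and lies below its tangent at $z=(1,\dots,1)$:
\[
\Phi(z)\le\frac n\kappa\sum_y\mu_1(y)(z_y-1).
\]
Here $\mu_1$ is the marginal of one draw. By continuity this holds for all $z\ge0$, with
$0^0=1$. Take $z_y=\nu_1(y)/\mu_1(y)$, with $z_y=1$ if $\mu_1(y)=0$. The right-hand side is
then zero, and the variational formula for relative entropy gives
\begin{equation}\label{ei}
H(\nu\Vert\mu)\ge E_\nu\log\prod_yz_y^{m_y/\kappa}-\Phi(z)
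\ge\frac n\kappa H(\nu_1\Vert\mu_1).
\end{equation}

Let $H_i$ be the relative entropy of the first $i$ draws, so that
$H(\nu_I\Vert\mu_I)=H_{|I|}$. Conditional on those draws, the rest form an $M$-sample under
$\mu$ and are exchangeable under $\nu$. The chain rule and (\ref{ei}) therefore give
$H_{i+1}-H_i\le\frac{\kappa}{n-i}(H_n-H_i)$. If $n\ge\kappa$, induction from $H_0=0$ yields
\[
H_n-H_i\ge H_n\binom{n-i}{\kappa}\Big/\binom n\kappa
\]
for $i\le n-\kappa$. For larger $i$ this is trivial, as the right-hand side is zero. The
claim follows from $E\binom{n-|I|}{\kappa}=\binom n\kappa\alpha^\kappa$. If $n<\kappa$, it
follows because $I$ is empty with probability $\alpha^n\ge\alpha^\kappa$.
\end{proof}

The third inequality is a known form of reverse hypercontractivity \citep{MOS13}. We include
a short entropy proof, in the manner of \cite{Kamath15}.

\begin{lemma}\label{reverse}
Fix a finite family of full-support distributions, each on a product of two finite sets.
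There is $\beta\in(0,\infty)$ with the following property. If $(\psi_s,\zeta_s)$ are finitely
many independent pairs, each with a distribution in the family, then
$\Pr(A_1\cap A_2)\ge(\Pr(A_1)\Pr(A_2))^\beta$ for all events $A_1\in\sigma(\psi)$ and
$A_2\in\sigma(\zeta)$.
\end{lemma}

\begin{proof}
Let $\rho$ be in the family, with marginals $\rho_1,\rho_2$ and smallest entry $a$. Given
distributions $\nu_1,\nu_2$, put $e:=\Vert\nu_1-\rho_1\Vert_1+\Vert\nu_2-\rho_2\Vert_1$. If
$e\le a$, then
\[
\nu:=\rho+(\nu_1-\rho_1)\otimes\rho_2+\rho_1\otimes(\nu_2-\rho_2)
\]
is a coupling of $\nu_1$ and $\nu_2$, and $H(\nu\Vert\rho)\le\sum(\nu-\rho)^2/\rho\le e^2/a$.
If $e>a$, any coupling $\nu$ has $H(\nu\Vert\rho)\le\log(1/a)\le(e/a)^2\log(1/a)$. By
Pinsker's inequality there is thus a single $\beta$ such that we can always find a coupling
with $H(\nu\Vert\rho)\le\beta\,[H(\nu_1\Vert\rho_1)+H(\nu_2\Vert\rho_2)]$.

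Now suppose $A_1$ and $A_2$ are not null. Couple the distribution of $\psi$ given $A_1$ with
that of $\zeta$ given $A_2$, one coordinate at a time. At each step apply the coupling above
to the two conditional distributions given their own pasts. By the chain rule, the result has
relative entropy at most $-\beta\log(\Pr(A_1)\Pr(A_2))$ with respect to $\Pr$. It is
supported on $A_1\cap A_2$, so its relative entropy is at least $-\log\Pr(A_1\cap A_2)$.
\end{proof}

\subsection*{Proof of Lemma \ref{expand}}

Let $\mu$ be $\PP^\theta$ conditioned on an atom of $\cF_{G\cup G'}$. For each period $s$ of
a retained block $k$, let $\xi_s$ be the signals of the agents in $N_{Gk}$ and let $\zeta_s$
be the signals of the agents in $N_{G'k}\setminus N_{Gk}$. (An empty group has one possible
signal profile.) The atom fixes the tallies of the agents in $N_{Gk}\cap N_{G'k}$, which are
functions of $\xi$. So under $\mu$:
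\begin{itemize}
\item the blocks of $\xi$ are independent, and each is an $M$-sample for one of finitely many
matrices $M$;
\item given $\xi$, the $\zeta_s$ are independent with distributions
$\pi^\theta(\cdot\mid\xi_s)$;
\item $A$ is an event about $\zeta$ that is unchanged by permutations within blocks.
\end{itemize}
Choose one $\kappa$ in Lemma \ref{erase} for all these matrices. By Assumption \ref{supp}
there is $\alpha\in(0,\frac12)$, depending only on the signal distributions, with
$\pi^\theta(\zeta_s\mid\xi_s)\ge2\alpha$. Put $\gamma:=\alpha^\kappa$.

Let $S$ be the Markov kernel that keeps a value of $\zeta_s$ with probability $1-\alpha$ and
otherwise replaces it by a uniform draw. Two applications of $S$ replace it with probability
less than $2\alpha$. Hence the kernel $\pi^\theta(\zeta_s\mid\xi_s)$ factors as $S_0SS$ for
some Markov kernel $S_0$. Let $\psi_s$ be the intermediate value obtained from $\xi_s$ by
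$S_0S$. Then $\xi\to\psi\to\zeta$ is a Markov chain under $\mu$.

\emph{Step 1.} Let $V:=\{\mu(A\mid\xi)\ge\delta/2\}$. Since $\cF_G\subset\sigma(\xi)$, we
have $\mu(V\mid\cF_G)\ge\delta/2$ whenever $\mu(A\mid\cF_G)\ge\delta$. Therefore
\begin{equation}\label{s1}
\mu\big(\mu(A\mid\cF_G)\ge\delta\big)\le2\mu(V)/\delta ,
\end{equation}
and we may assume $\mu(V)>0$.

\emph{Step 2.} Given $\xi$, the pairs $(\psi_s,\zeta_s)$ are independent and their
distributions come from a fixed finite family with full support. Take $\beta$ from Lemma
\ref{reverse}, and let $c_0:=(\gamma\delta/4)^\beta$ and $W:=\{\mu(A\mid\psi)\ge c_0\}$. Then
\begin{equation}\label{s2}
\mu(W)\le\mu(A)/c_0 .
\end{equation}
The Markov property gives $\mu(W^c\cap A\mid\xi)<c_0$. On $V$, Lemma \ref{reverse} gives
$\mu(W^c\cap A\mid\xi)\ge(\mu(W^c\mid\xi)\,\delta/2)^\beta$. So $\mu(W\mid\xi)>1-\gamma/2$ on
$V$.

\emph{Step 3.} Let $\nu:=\mu(\cdot\mid V)$. The kernel from $\xi$ to $\psi$ is the same under
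$\nu$ as under $\mu$. Write $\xi^k,\psi^k$ for the variables in block $k$, and
$\xi^{<k},\psi^{<k}$ for those in earlier retained blocks. With expectations taken under
$\nu$,
\begin{align*}
H(\nu_\psi\Vert\mu_\psi)
&=\sum_kE\,H\big(\nu_{\psi^k\mid\psi^{<k}}\Vert\mu_{\psi^k}\big)
\le\sum_kE\,H\big(\nu_{\psi^k\mid\xi^{<k}}\Vert\mu_{\psi^k}\big)\\
&\le(1-\gamma)\sum_kE\,H\big(\nu_{\xi^k\mid\xi^{<k}}\Vert\mu_{\xi^k}\big)
=(1-\gamma)\log\frac1{\mu(V)} .
\end{align*}
The equalities are the chain rule. The first inequality is convexity, since $\psi^k$ and
$\psi^{<k}$ are independent given $\xi^{<k}$. For the second, note that $\psi^k$ can be
generated from what is left of $\xi^k$ after each period is erased with probability $\alpha$.
Also $\nu_{\xi^k\mid\xi^{<k}}$ is exchangeable, because $V$ is unchanged by permutations
within blocks. So the data processing inequality and Lemma \ref{erase} apply.

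On the other hand, Step 2 gives $\nu(W)>1-\gamma/2$. Data processing for the indicator of $W$
then implies
\[
H(\nu_\psi\Vert\mu_\psi)\ge(1-\gamma/2)\log\frac1{\mu(W)}-\log2 .
\]
Define $\eta>0$ by $1+\eta=(1-\gamma/2)/(1-\gamma)$. The two bounds give
$\mu(V)\le2^{1/(1-\gamma)}\mu(W)^{1+\eta}$. Together with (\ref{s1}) and (\ref{s2}), this
proves the lemma. \qed

\subsection*{Proof of Lemma \ref{contagion}}

We work on the finite space of states and retained tallies that have positive probability.
Thresholds $\delta=\delta_1\ge\delta_2\ge\dots\ge\delta_{L+1}>0$ will be chosen at the end.

\emph{The construction.}
Start with $A_G=\emptyset$ for each nonempty group $G$, and at all times let
$D:=Z\cup\bigcup_GA_G$. Call a pair $(G,a)$ \emph{eligible} if $a$ is an atom of $\cF_G$ with
$a\not\subset D$ and $\PP(D\mid a)>\delta_{|G|}$. As long as there are eligible pairs, choose
one with $|G|$ as large as possible and add $a$ to $A_G$. Each step enlarges $D$, so the
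process stops. At that point $\PP(D\mid\cF_\ell)\le\delta$ outside $D$ for every $\ell$. It
remains to bound the final value of $\PP(D)$.

\emph{Why an atom is added.}
Fix $G$, let $i:=|G|$, and put $\delta':=\delta_i/(2^L|\Theta|)$. Consider the moment just
before an atom $a$ is added to $A_G$. If $G'\supset G$, then $A_{G'}\in\cF_G$, and so
$A_{G'}$ is disjoint from $a$ because $a\not\subset D$. Since $\PP(D\mid a)>\delta_i$, at
least one of the following holds at this moment:
\begin{enumerate}
\item[(a)] $\PP(Z\mid a)>\delta'$;
\item[(b)] $\PP(A_{G'}\mid a)>\delta'$ for some $G'\subsetneq G$;
\item[(c)] $\PP(\{\theta\}\cap A_{G'}\setminus Z\mid a)>\delta'$ for some $\theta$ and some
$G'$ that neither contains $G$ nor is contained in $G$.
\end{enumerate}
From now on $A_{G'}$ denotes the final value of this set. By Markov's inequality, the atoms
of type (a) have total probability at most $\PP(Z)/\delta'$. Those of type (b) have total
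probability at most $\sum_{G'\subsetneq G}\PP(A_{G'})/\delta'$.

For type (c), fix $\theta$, $G'$ and an atom $b$ of $\cF_{G\cup G'}$. Let $V$ be the union of
the atoms $a\subset b$ that satisfied (c) with this $\theta$ and $G'$, and suppose that $V$
is nonempty. Let $A\subset A_{G'}$ be the value of that set just before the last of these
atoms was added. At that moment $b\not\subset D$. The pair $(G\cup G',b)$ was not eligible,
because $|G\cup G'|>|G|$. Hence
\[
\PP(A\mid b)\le\delta_{|G\cup G'|}\le\delta_{|G'|+1}.
\]
By (c), the atom $b$ contains a point outside $Z$ with state $\theta$. So
$\PP(\theta\mid b)\ge p_*$, and therefore $\PP^\theta(A\mid b)\le\delta_{|G'|+1}/p_*$. Also by
(c), each atom $a\subset V$ has $\PP(\theta\mid a)>\delta'$ and
$\PP^\theta(A\mid a)>\delta'$. Lemma \ref{expand} now gives
\begin{align*}
\PP(V\mid b)&\le\frac{\PP(\theta\mid b)\,\PP^\theta(V\mid b)}{\delta'}
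\le\frac{c(\delta')}{\delta'}\,\PP(\theta\mid b)\,\PP^\theta(A\mid b)^{1+\eta}\\
&\le\frac{c(\delta')}{\delta'p_*^\eta}\,\delta_{|G'|+1}^\eta\,\PP(A_{G'}\mid b).
\end{align*}

\emph{Adding up.}
Let $m_i:=\sum_{|G|=i}\PP(A_G)$ and define
\[
s_i:=\PP(Z)+\sum_{j=1}^im_j,\qquad e_i:=\sum_{j=i}^L\delta_{j+1}^\eta\,m_j .
\]
Average the bound on $\PP(V\mid b)$ over $b$, sum over $\theta$ and $G'$, add types (a) and
(b), and sum over the groups $G$ of size $i$. The terms with $|G'|<i$ are bounded by a
multiple of $s_{i-1}$, and those with $|G'|\ge i$ by a multiple of $e_i$. So
\begin{equation}\label{rec}
m_i\le K_i(s_{i-1}+e_i),
\end{equation}
where $K_i\ge1$ depends on $\delta_i$ but not on the other thresholds, $Z$, $k_0$ or $t$.

We can now choose the thresholds. Put $R_0:=1$. Given $\delta_1,\dots,\delta_i$, let
$R_i:=6K_iR_{i-1}$ and choose $\delta_{i+1}\le\delta_i$ with $R_i\delta_{i+1}^\eta\le1$. We
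claim that $s_i\le R_i(\PP(Z)+e_{i+1})$ for $i=0,\dots,L$. This is clear for $i=0$. If it
holds for $i-1$, then (\ref{rec}) gives
\[
s_i\le2K_is_{i-1}+K_ie_i\le\tfrac12R_i\big(\PP(Z)+e_i\big)
\le\tfrac12R_i\big(\PP(Z)+e_{i+1}\big)+\tfrac12s_i ,
\]
where the last step uses $e_i\le e_{i+1}+\delta_{i+1}^\eta s_i$. This proves the claim. Since
$e_{L+1}=0$, we conclude that $\PP(D)\le s_L\le R_L\PP(Z)$. \qed

\end{document}
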